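# Kullback–Leibler support of square-summable Sequential Quantile Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Sequential Quantile Array (SQA) of level $\tau$ builds a random distribution on $[0,1]$ by cutting intervals at random relative positions $X\in(0,1)$ and giving the two parts the fractions $\tau$ and $1-\tau$ of the mass. Fabretti and Leorato (2020) showed that densities of finite entropy lie in its Kullback–Leibler (KL) support if the cuts are independent, with full support, summable standard deviations and means $\tau+O(n^{-1-\delta})$ at stage $n$. We determine the KL support exactly, assuming only that the conditional mean squares of $X-\tau$ have bounds that are summable over the stages. It consists of the finite-entropy members of the weak support. For independent cuts, identically distributed within each stage, the condition is also necessary for the KL support to contain any density. For independent Beta cuts with mean $\tau$ and precision $cn^r$, $r>1$, we find the mass of small KL neighborhoods of a positive Hölder density on the $\log\log$ scale, with the exact constant.

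**MSC subject classifications:** Primary 60G57; secondary 62G07.
**Keywords and phrases:** Random probability measures, quantile pyramids, Kullback–Leibler support, prior mass.

**Contents:** 1. Introduction. 2. Sequential Quantile Array. 3. Support of SQA random probability measures. 4. Generalizations. 5. Examples. 6. Concluding remarks.

## 1. Introduction

A random probability measure (RPM) used as a prior should come close to many distributions with positive probability. In density estimation closeness is usually measured by the KL divergence, because the posterior is weakly consistent at every density in the KL support ([14]). For Polya trees, which put random masses on a fixed partition, sufficient conditions for a large KL support are given in [12] and [5].

Other constructions randomize the partition, in order to control the law of a functional such as the mean ([7]). The quantile pyramids of Hjort and Walker [8] draw the dyadic quantiles one generation at a time. The SQA of Fabretti and Leorato [4] does the same with conditional quantiles of any level $\tau$. At stage $n$ it cuts every interval at a relative position drawn from a law $\lambda_n$, with mean $\tau_n$ and variance $\sigma_n^2$. The main support theorem of [4], Theorem 3.6, states that every density of finite entropy is in the KL support if
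$$\sum_n\sigma_n<\infty,\qquad \tau_n=\tau+O(n^{-1-\delta})\ \text{ for some }\delta>0. \tag{1.1}$$
Its proof also uses that all the $\lambda_n$ have full support.

In this paper we turn that theorem into a characterization. We replace (1.1) by
$$\sum_n\{\sigma_n^2+(\tau_n-\tau)^2\}<\infty. \tag{1.2}$$
For laws $\lambda_n$ on $(0,1)$ with full support, the KL support is *equal* to the class of finite-entropy densities if (1.2) holds, and contains no density if (1.2) fails.

Under a conditional version of (1.2), neither independence nor full support is needed. The KL support is then the finite-entropy part of the weak support, and we also compute the essential infimum of the divergence from any other target. This covers an RPM whose $\tau$-quantile is held fixed. Finally, for a class of independent arrays that includes Beta laws with mean $\tau$ and precision $cn^r$, $r>1$, we quantify the mass of KL neighborhoods of positive Hölder densities.

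Section 2 recalls the construction and proves two lemmas. Section 3 treats in turn absolute continuity, the KL support (Theorem 3.2, our main result), the divergent case and the mass of neighborhoods. Section 4 extends the support theorem to the real line and to several quantiles. Section 5 gives examples and compares the results with earlier work, and Section 6 concludes.

## 2. Sequential Quantile Array

### 2.1. Construction and notation

Fix $\tau\in(0,1)$ and put $t=\min(\tau,1-\tau)$ and $\kappa=1/(\tau(1-\tau))$. We label intervals by finite binary words $v$, of length $|v|$. Lebesgue measure is denoted by $\nu$, and the same letter stands for a distribution and its distribution function.

**Definition 1.** *Let $\{X_v\}$ be random variables with values in $(0,1)$. Set $I_\emptyset=(0,1]$ and $p_\emptyset=1$. If $I_v=(a,b]$, let $c=a+X_v(b-a)$ and*
$$I_{v0}=(a,c],\quad I_{v1}=(c,b],\quad p_{v0}=\tau p_v,\quad p_{v1}=(1-\tau)p_v.$$
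*The endpoints of the cells $I_v$ form the SQA $\mathcal Q$. The SQA-RPM is the distribution $G$ with $G(I_v)=p_v$ for all $v$.*

Write $\ell_v=\nu(I_v)$, and let $G_n$ have density $g_n=p_v/\ell_v$ on $I_v$, $|v|=n$. For $m\ge n$ the functions $G_m$ and $G_n$ agree at the endpoints of level $n$, so they differ by at most $(1-t)^n$. Hence $G$ exists as their uniform limit, and it is continuous. We set $g=\liminf_n g_n$, which is jointly measurable in the point and the realization.

The variables $X_v$ with $|v|=n-1$ form *stage* $n$; they are the $X_{n,2k-1}$ of [4]. Let $\mathcal F_n$ be generated by the first $n$ stages, so that the cells of level $n$ are $\mathcal F_n$-measurable. We call the array *standard* if all the $X_v$ are independent and those of stage $n$ have a common law $\lambda_n$ on $(0,1)$. This is the setting of [4, Section 3.2]. The supports of the $\lambda_n$ are taken in $[0,1]$.

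**Definition 2.** *The array is square-summable if there are constants $s_n$ with $\sum_n s_n<\infty$ and*
$$\mathbb E[(X_v-\tau)^2\mid\mathcal F_{n-1}]\le s_n\quad\text{a.s., for all } n\ge1,\ |v|=n-1.$$

For a standard array this is condition (1.2).

Let $KL(F,H)=\int\log(dF/dH)\,dF$ if $F\ll H$, and $KL(F,H)=\infty$ otherwise. Put $\operatorname{Ent}(F)=KL(F,\nu)$. Thus $F$ has finite entropy exactly when it has a density $f$ with $\int f\log f<\infty$.

**Definition 3.** *The weak support $\mathcal W$ is the support of the law of $G$ in $\mathcal P([0,1])$ with the weak topology. The KL support $\mathcal K$ is the set of $F\in\mathcal P([0,1])$ such that $\Pr(KL(F,G)<\varepsilon)>0$ for all $\varepsilon>0$.*

We use the following standard facts ([3], [6], [9]).

* **(F1)** $KL$ is lower semicontinuous for the weak topology.
* **(F2)** For every finite Borel partition, $\sum_A F(A)\log(F(A)/H(A))\le KL(F,H)$. These sums converge to $KL(F,H)$ along refining partitions that generate the Borel sets.
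* **(F3)** (Pinsker) $|F(A)-H(A)|\le\sqrt{KL(F,H)/2}$ for every Borel set $A$.
* **(F4)** (Hoeffding) Let $S$ be a sum of independent variables with values in $[0,c_i]$, and let $u>0$. Each of the events $S-\mathbb ES\ge u$ and $S-\mathbb ES\le-u$ has probability at most $\exp(-2u^2/\sum c_i^2)$.

### 2.2. Histograms and weak support

**Lemma 2.1.** *Let $F$ have density $f$. Take a refining sequence of finite partitions of $(0,1]$ into intervals, such that the largest $F$-mass of a cell tends to zero. Let $F_n$ have the density $f_n$ obtained by averaging $f$ over the cells of the $n$th partition. Then $f_n\to f$ a.e. If $\operatorname{Ent}(F)<\infty$, then also $KL(F,F_n)\to0$.*

*Proof.* Convergence holds at each Lebesgue point of $f$ whose cells shrink to a point. The points whose cells do not shrink fill countably many intervals of positive length and zero $F$-mass. On these intervals $f_n\to0$, and $f=0$ a.e.

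Jensen's inequality gives $\operatorname{Ent}(F_n)\le\operatorname{Ent}(F)$. Since $y\log y\ge-1/e$, Fatou's lemma gives $\liminf\operatorname{Ent}(F_n)\ge\operatorname{Ent}(F)$. If the entropy is finite, it follows that $KL(F,F_n)=\operatorname{Ent}(F)-\operatorname{Ent}(F_n)\to0$. □

Let $\mathcal A$ be the space of all ordered arrays of endpoints, where ties, and hence empty cells, are allowed. It is compact and metrizable in the product topology. Let $\Sigma\subset\mathcal A$ be the support of the law of $\mathcal Q$. For $I=(a,b]$ write $I^\circ=(a,b)$.

**Lemma 2.2.** *(i) For every $H\in\mathcal W$ there is an array $q^*\in\Sigma$ whose cells $J_v$ satisfy $H(J_v^\circ)\le p_v$ for all $v$.*

*(ii) For a standard array, a continuous $F$ belongs to $\mathcal W$ if and only if there are cuts $x_v\in(0,1)\cap\operatorname{supp}\lambda_{|v|+1}$ whose cells $J_v$ satisfy $F(J_v)=p_v$ for all $v$.*

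*Proof.* (i) For each $j$ choose a realization $G^{(j)}$ within Lévy distance $1/j$ of $H$ whose array lies in $\Sigma$. Along a subsequence the arrays converge to some $q^*\in\Sigma$. An open interval $O$ with closure in $J_v^\circ$ eventually lies in the cell $v$ of the $j$th array. Hence $H(O)\le\liminf G^{(j)}(O)\le p_v$. Now let $O$ increase to $J_v^\circ$.

(ii) If $F\in\mathcal W$ is continuous, (i) gives $F(J_v)\le p_v$. Both sides sum to one over a level, so equality holds and no cell is empty. The cuts of $q^*$ therefore lie in $(0,1)$. They lie in the supports of the corresponding $\lambda_n$, since otherwise a neighborhood of $q^*$ would have probability zero.

Conversely, suppose such cuts exist, and fix $N$ and $\varepsilon>0$. With positive probability the $X_v$, $|v|<N$, are so close to the $x_v$ that $|F-G|<\varepsilon$ at all the random endpoints of level $N$. By monotonicity, $\sup|F-G|\le\varepsilon+(1-t)^N$ on this event. □

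## 3. Support of SQA random probability measures

### 3.1. Absolute continuity and singularity

The proofs rest on two identities, valid for $0<x<1$:
$$\frac{x^2}{\tau}+\frac{(1-x)^2}{1-\tau}=1+\kappa(x-\tau)^2, \tag{3.1}$$
$$\frac{\tau^2}{x}+\frac{(1-\tau)^2}{1-x}=1+\frac{(x-\tau)^2}{x(1-x)}. \tag{3.2}$$
Neither has a term linear in $x-\tau$, and for this reason no separate condition on the means will be needed.

**Lemma 3.1.** *Let the array be square-summable, and let $|v|=n$. The variables*
$$Z_m^v=\frac1{\ell_v}\int_{I_v}\frac{g_n}{g_m}\,d\nu,\qquad m\ge n,$$
*increase from $1$ to a limit $Z^v$, and*
$$\mathbb E[Z^v\mid\mathcal F_n]\le C_n:=\exp\Big(\kappa\sum_{j>n}s_j\Big).$$

*Proof.* We have $Z_m^v=\sum_w(\ell_w/\ell_v)^2\,p_v/p_w$, where $w$ runs over the descendants of $v$ of length $m$. By (3.1), replacing $w$ by its two children multiplies its term by $1+\kappa(X_w-\tau)^2$. Hence $Z^v_{m+1}\ge Z_m^v$ and $\mathbb E[Z_{m+1}^v\mid\mathcal F_m]\le(1+\kappa s_{m+1})Z_m^v$. Iterate and use monotone convergence. □

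The next theorem is proved by classical methods: second moments as in [11] and [8], and Hellinger affinities as in [10].

**Theorem 3.1.** *(i) If the array is square-summable, then almost surely $G$ has density $g$ and*
$$\int_{I_v}\frac{g_{|v|}}{g}\,d\nu\le\ell_vZ^v<\infty\quad\text{for all }v. \tag{3.3}$$
*In particular $G$ is equivalent to $\nu$.*

*(ii) If the array is standard and (1.2) fails, then almost surely $G$ is singular with respect to $\nu$.*

*Proof.* (i) For $|v|=n\le m$, the Cauchy–Schwarz inequality gives
$$\int_{I_v}|g_m-g_n|\le\Big(\int_{I_v}g_m\Big)^{1/2}\Big(\int_{I_v}\frac{(g_m-g_n)^2}{g_m}\Big)^{1/2}=p_v\sqrt{Z_m^v-1}.$$
Therefore $\sup_{m,m'\ge n}\|g_m-g_{m'}\|_1$ has mean at most $2\sqrt{C_n-1}$, which tends to zero. This supremum decreases with $n$, so it tends to zero a.s. Thus $g_n$ converges in $L^1$, and the limit is a density of $G$. Its cell averages are the $g_n$, so by Lemma 2.1 it equals $g$ a.e., and $g_n\to g$ a.e. Fatou's lemma now yields (3.3).

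(ii) Since $|\sqrt a-\sqrt b|\ge|a-b|/2$ for $a,b\in[0,1]$,
$$\sqrt{\tau x}+\sqrt{(1-\tau)(1-x)}=1-\tfrac12(\sqrt x-\sqrt\tau)^2-\tfrac12(\sqrt{1-x}-\sqrt{1-\tau})^2\le1-\tfrac14(x-\tau)^2.$$
Hence $R_n=\sum_{|v|=n}\sqrt{p_v\ell_v}$ satisfies
$$\mathbb ER_n\le\prod_{j\le n}\Big(1-\tfrac14\{\sigma_j^2+(\tau_j-\tau)^2\}\Big)\to0,$$
and so $\liminf R_n=0$ a.s. If $\tilde g$ is the density of the absolutely continuous part of $G$, Cauchy–Schwarz on each cell gives $\int\sqrt{\tilde g}\le R_n$ for all $n$. Thus $\tilde g=0$ a.e. □

### 3.2. KL support: the square-summable case

To exclude targets of infinite entropy we need an upper bound for $g$. The realizations of $g$ may themselves have infinite entropy (Example 3). However, at a *fixed* point $g$ is unlikely to exceed a deterministic square-integrable function.

**Lemma 3.2.** *Let the array be square-summable. For every $\eta>0$ there is a nonrandom $\bar g\in L^2(\nu)$, $\bar g\ge1$, such that $\Pr(g(x)>\bar g(x))\le\eta$ for a.e. $x$.*

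*Proof.* Choose $N$ with $4t^{-2}\sum_{n>N}s_n\le\eta/4$. Then choose $\delta\in(0,t/2]$ such that, with probability at least $1-\eta/4$, all the variables of the first $N$ stages lie in $[\delta,1-\delta]$.

For $x\in(0,1]$ let $X^{(n)}(x)$ be the variable that cuts the cell of level $n-1$ containing $x$. The label of this cell is $\mathcal F_{n-1}$-measurable, so the conditional Markov inequality gives
$$\Pr\big(X^{(n)}(x)\notin[\delta,1-\delta]\big)\le4s_n/t^2.$$
Let $\Gamma_n(x)$ be the indicator that $X^{(j)}(x)\in[\delta,1-\delta]$ for all $j\le n$, and let $\Gamma=\lim\Gamma_n$. Then $\Pr(\Gamma(x)=0)\le\eta/2$ for every $x$.

The integral $V_n=\int g_n^2\Gamma_n\,d\nu$ is the sum of $p_v^2/\ell_v$ over the cells of level $n$ on which $\Gamma_n=1$. At the next stage such a term disappears if $X_v\notin[\delta,1-\delta]$. Otherwise, by (3.2), it is multiplied by at most $1+2(X_v-\tau)^2/\delta$. Therefore $\mathbb EV_n\le\exp(2\sum_js_j/\delta)$ for all $n$, and Fatou's lemma gives $\mathbb E\int g^2\Gamma\,d\nu<\infty$.

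Define $\bar g\in L^2(\nu)$ by
$$\bar g(x)^2=1+\frac2\eta\,\mathbb E[g(x)^2\Gamma(x)].$$
By Markov's inequality, $\Pr(g(x)>\bar g(x),\ \Gamma(x)=1)\le\eta/2$. Adding the probability that $\Gamma(x)=0$ proves the claim. □

**Theorem 3.2.** *Let the array be square-summable, with arbitrary dependence, and let $F\in\mathcal P([0,1])$.*

*(i) If $\operatorname{Ent}(F)<\infty$, then $\mathbb E\,KL(F,G)\le2\operatorname{Ent}(F)+\kappa\sum_ns_n$, and*
$$\operatorname{ess\,inf}KL(F,G)=\min_{H\in\mathcal W}KL(F,H). \tag{3.4}$$

*(ii) If $\operatorname{Ent}(F)=\infty$, then $KL(F,G)=\infty$ almost surely.*

*Consequently*
$$\mathcal K=\{F\in\mathcal W:\operatorname{Ent}(F)<\infty\}.$$

*Proof.* (i) Let $f$ be the density of $F$. Let $F_N$, with density $f_N$, be the histogram of $F$ on the random cells of level $N$. Almost surely we have, $F$-a.e.,
$$\log\frac fg=2\log\frac f{f_N}+\log\frac{f_N}{g_N}+\log\frac{f_N\,g_N}{f\,g}.$$
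Integrate with respect to $F$. The first two terms are integrable. By Jensen's inequality the integral of the third is at most $\log\int f_Ng_N/g\,d\nu$. Using (3.3), we obtain
$$KL(F,G)\le\Phi_N(\mathcal Q)+\log W_N, \tag{3.5}$$
where
$$\Phi_N(\mathcal Q)=2KL(F,F_N)+\sum_{|v|=N}F(I_v)\log\frac{F(I_v)}{p_v},\qquad W_N=\sum_{|v|=N}F(I_v)Z^v.$$
The variable $\Phi_N(\mathcal Q)$ is $\mathcal F_N$-measurable, and $\mathbb E[W_N\mid\mathcal F_N]\le C_N$ by Lemma 3.1. For $N=0$ we have $\Phi_0=2\operatorname{Ent}(F)$ and $\mathbb E\log W_0\le\log C_0$, which proves the bound on the mean.

The same formula defines $\Phi_N$ on all of $\mathcal A$, with empty cells contributing zero. This function is continuous. Indeed, $F$ is continuous, and
$$KL(F,F_N)=\operatorname{Ent}(F)-\sum_{|v|=N}F(I_v)\log\frac{F(I_v)}{\ell_v}.$$
Each summand here lies between $-\ell_v/e$ and $\int_{I_v}f\log^+f$, so it tends to zero when $\ell_v\to0$.

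The minimum in (3.4) is attained, by (F1) and the compactness of $\mathcal W$. Since $G\in\mathcal W$ a.s., the minimum is at most the essential infimum, and in particular it is finite.

For the reverse inequality let $H$ be a minimizer, and take $q^*\in\Sigma$, with cells $J_v$, from Lemma 2.2(i). We have $F\ll H$ and $H(J_v^\circ)\le p_v\le(1-t)^{|v|}$. It follows that $\max_{|v|=N}F(J_v)\to0$. By Lemma 2.1, the first term of $\Phi_N(q^*)$ tends to zero.

For the second term, apply (F2) to the partition formed by the intervals $J_v^\circ$ and the finite, $F$-null set of their endpoints:
$$\sum_{|v|=N}F(J_v)\log\frac{F(J_v)}{p_v}\le\sum_{|v|=N}F(J_v^\circ)\log\frac{F(J_v^\circ)}{H(J_v^\circ)}\le KL(F,H).$$

Given $\varepsilon>0$, we can thus fix $N$ with $\Phi_N(q^*)<KL(F,H)+\varepsilon$ and $C_N\le e^\varepsilon$. Since $\Phi_N$ is continuous and $q^*\in\Sigma$, the event
$$\{\Phi_N(\mathcal Q)<KL(F,H)+\varepsilon\}\in\mathcal F_N$$
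has positive probability. By Markov's inequality, $\Pr(W_N\le e^{2\varepsilon}\mid\mathcal F_N)\ge1-e^{-\varepsilon}$. So (3.5) gives $KL(F,G)<KL(F,H)+3\varepsilon$ with positive probability. This proves (3.4).

(ii) Suppose that $KL(F,G)<\infty$ with positive probability. We show that $\operatorname{Ent}(F)<\infty$. Since $G\ll\nu$ a.s., $F$ has a density $f$. Also $\int f\log^+(f/g)\le KL(F,G)+1$, because $f\log^+(g/f)\le g$. Hence there are $L<\infty$ and an event $A$, of probability $2\eta>0$, on which $\int f\log^+(f/g)\le L$.

Take $\bar g$ from Lemma 3.2 for this $\eta$. For a.e. $x$ we have $\Pr(A\cap\{g(x)\le\bar g(x)\})\ge\eta$. Tonelli's theorem gives
$$\eta\int f\log^+(f/\bar g)\le\mathbb E\Big[\mathbf 1_A\int f\log^+(f/g)\Big]\le L.$$
Finally,
$$f\log^+f\le3f\log^+(f/\bar g)+3\bar g^2.$$
Indeed, where $f\ge\bar g^{3/2}$ we have $\log(f/\bar g)\ge\frac13\log f$, and elsewhere $f\log^+f\le\frac32\bar g^{3/2}\log\bar g\le3\bar g^2$. The right side is integrable, so $\operatorname{Ent}(F)<\infty$.

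The description of $\mathcal K$ follows, because the minimum in (3.4) is zero exactly when $F\in\mathcal W$. □

For standard arrays, Lemma 2.2(ii) makes this description explicit. The case of most interest is that in which only the law $\lambda_1$ of the $\tau$-quantile is restricted. Put
$$\varphi(y)=y\log\frac y\tau+(1-y)\log\frac{1-y}{1-\tau},\qquad0\le y\le1.$$

**Corollary 3.1.** *Let the array be standard and satisfy (1.2), and let $\lambda_n$ have full support for all $n\ge2$. If $\operatorname{Ent}(F)<\infty$, then*
$$\operatorname{ess\,inf}KL(F,G)=\min_{c\in\operatorname{supp}\lambda_1}\varphi(F(c)).$$
*Thus $\mathcal K$ consists of the $F$ of finite entropy such that $F(c)=\tau$ for some $c\in\operatorname{supp}\lambda_1$.*

*Proof.* By (F2), $KL(F,G)\ge\varphi(F(X_\emptyset))$, which gives one inequality.

For the other, let $c\in(0,1)\cap\operatorname{supp}\lambda_1$ and
$$H=\tau F(\cdot\mid(0,c])+(1-\tau)F(\cdot\mid(c,1]),$$
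where a conditional law on an $F$-null interval is taken to be uniform. Then $H$ is continuous and $H(c)=\tau$. Cutting first at $c$ and then at conditional $\tau$-quantiles of $H$, we see from Lemma 2.2(ii) that $H\in\mathcal W$. Moreover $KL(F,H)=\varphi(F(c))$. Such points $c$ are dense in $\operatorname{supp}\lambda_1$, so (3.4) completes the proof. □

### 3.3. KL support: the divergent case

**Theorem 3.3.** *Let the array be standard and let (1.2) fail. Then $KL(F,G)=\infty$ a.s. for every $F$ that is not singular with respect to $\nu$. If at least one $\lambda_n$ is absolutely continuous, the same holds for every $F\in\mathcal P([0,1])$, and $\mathcal K$ is empty.*

*Proof.* By Theorem 3.1(ii), $G$ is a.s. singular, and then so is every $F\ll G$. This proves the first claim.

Suppose that $\lambda_n\ll\nu$, and condition on all the variables outside stage $n$. This fixes the cells $I_v$ of level $n-1$. For $i=0,1$ it also fixes the law obtained by mapping $G(\cdot\mid I_{vi})$ affinely onto $(0,1]$. Almost surely this law is carried by a $\nu$-null Borel set $U_{vi}\subset(0,1)$. Let $U$ be the union of the affine images of the sets $U_{vi}$ in the cells $I_{vi}$. Then $G(U)=1$.

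The endpoints of level $n-1$ are not in $U$. A fixed point at relative position $u\in(0,1)$ in $I_v$ belongs to $U$ only if
$$\frac u{X_v}\in U_{v0}\qquad\text{or}\qquad1-\frac{1-u}{1-X_v}\in U_{v1}.$$
As functions of $X_v$, both expressions are diffeomorphisms onto their images. So both events have conditional probability zero. By Fubini's theorem $F(U)=0$ a.s., and therefore $KL(F,G)=\infty$ a.s. □

Some hypothesis is needed in the last statement. If $\lambda_n=\delta_c$ for all $n$, with $c\ne\tau$, then $G$ is nonrandom and singular, and $\mathcal K=\{G\}$.

**Corollary 3.2.** *For a standard array in which every $\lambda_n$ has full support, the following are equivalent:*

*(a) condition (1.2) holds;*

*(b) $G$ is a.s. absolutely continuous;*

*(c) $\mathcal K$ contains an absolutely continuous distribution;*

*(d) $\mathcal K=\{F:\operatorname{Ent}(F)<\infty\}$.*

*Proof.* Theorem 3.1 shows that (a) and (b) are equivalent. Corollary 3.1 shows that (a) implies (d), which clearly implies (c). Theorem 3.3 shows that (c) implies (a). □

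### 3.4. Mass of KL neighborhoods

We now ask how small the positive probabilities in Definition 3 are. The answer involves the binary entropy
$$h=h(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau),$$
because about $e^{nh}$ of the $2^n$ cells of level $n$ carry nearly all the mass. This is the typical-set principle of information theory ([1, Chapter 3]).

**Theorem 3.4.** *Let the array be standard, and assume that:*

*(a) $d_n:=\int\varphi\,d\lambda_n\sim bn^{-r}$, with $b>0$ and $r>1$;*

*(b) for every compact $J\subset(0,1)$ there is $C>0$ such that $\lambda_n(A)\ge e^{-Cn^C}\nu(A)$ for all $n$ and all Borel sets $A\subset J$.*

*If $F$ has a strictly positive Hölder continuous density $f$ on $[0,1]$, then*
$$\lim_{\varepsilon\to0}\ \varepsilon^{1/(r-1)}\log\log\frac1{\Pr(KL(F,G)<\varepsilon)}=h(\tau)\Big(\frac b{r-1}\Big)^{1/(r-1)}.$$

*Proof.* Write
$$\pi_\varepsilon=\Pr(KL(F,G)<\varepsilon),\qquad N_\varepsilon=\Big(\frac{b}{(r-1)\varepsilon}\Big)^{1/(r-1)},\qquad D_N=\sum_{n>N}d_n.$$
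We must show that $\log\log(1/\pi_\varepsilon)\sim hN_\varepsilon$. By (a),
$$D_N/\varepsilon\to\alpha^{1-r}\quad\text{if }N\sim\alpha N_\varepsilon,\ \alpha>0. \tag{3.6}$$
Below, $C$ denotes constants that do not depend on $\varepsilon$, and all $o(\cdot)$ terms are nonrandom.

*Preliminaries.* Put $K=\log(1/t)$. We have $2(y-\tau)^2\le\varphi(y)\le\kappa(y-\tau)^2$ and $\varphi\le K$. So (a) implies (1.2). By Theorem 3.1, $G$ is a.s. equivalent to $\nu$, and hence the cells shrink to points.

Let $Y_v=F(I_{v0})/F(I_v)$. Splitting the cell $I_v$ increases the sum in (F2) by $F(I_v)\varphi(Y_v)$. Therefore
$$KL(F,G)=\sum_vF(I_v)\varphi(Y_v)\quad\text{a.s.} \tag{3.7}$$

The ratios $F(I_v)/\ell_v$ lie between $\min f$ and $\max f$. If $f$ is Hölder of order $\beta$, then $|Y_v-X_v|\le C\ell_v^\beta$. Since $\varphi$ is Hölder of order $1/2$ on $[0,1]$, with $\theta=\beta/2$ we get
$$|\varphi(Y_v)-\varphi(X_v)|\le C\ell_v^\theta. \tag{3.8}$$

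If a word $v$ of length $n$ is drawn with probability $p_v$, then $-\log p_v$ is a sum of $n$ independent variables in $[0,K]$ with mean $h$. By (F4), for $\delta>0$,
$$\sum_{|v|=n}p_v\,\mathbf 1\{|\log p_v+nh|>\delta n\}\le2e^{-2\delta^2n/K^2}. \tag{3.9}$$

*Lower bound for $\pi_\varepsilon$.* Fix $\delta>0$. Let $N=\lceil(1+\delta)N_\varepsilon\rceil$, $\gamma=N^{-r}$ and
$$T=\{v:|v|<N,\ p_v\ge e^{-N(h+\delta)}\},\qquad E=\{|Y_v-\tau|\le\gamma\text{ for all }v\in T\}.$$
The set $T$ has at most $Ne^{N(h+\delta)}$ elements, and it contains the ancestors of its elements. So $E$ belongs to $\mathcal T=\sigma(X_v:v\in T)$.

Let $\Lambda=\max f/\min f$. Given $I_v$, the map $X_v\mapsto Y_v$ is an increasing bijection of $(0,1)$ with derivative in $[1/\Lambda,\Lambda]$. When $\gamma\le t/2$, the condition $|Y_v-\tau|\le\gamma$ therefore says that $X_v$ lies in an interval of length at least $2\gamma/\Lambda$ contained in
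$$J=[t/(2\Lambda),\,1-t/(2\Lambda)].$$
Revealing the variables of $T$ one at a time, in order of level, and using (b), we get
$$\Pr(E)\ge\big(2\gamma\Lambda^{-1}e^{-CN^C}\big)^{|T|}\ge\exp\big(-e^{N(h+2\delta)}\big) \tag{3.10}$$
for small $\varepsilon$.

On $E$ we divide the sum (3.7) into three parts.

1. The words of $T$ contribute at most $N\kappa\gamma^2=o(\varepsilon)$.

2. Every word outside $T$ of length less than $N$ has a shortest prefix $w$ outside $T$. The cells of the distinct such $w$ are disjoint, and $F(I_w)\le(1+\gamma/t)^Np_w\le2p_w$ for small $\varepsilon$. Every descendant of $w$ of length $N$ has $G$-mass below $e^{-N(h+\delta)}$, so $\sum_wp_w\le2e^{-2\delta^2N/K^2}$ by (3.9). These words therefore contribute at most $4NKe^{-2\delta^2N/K^2}=o(\varepsilon)$.

3. For $|v|\ge N$, the variable $X_v$ is independent of the pair $(\mathcal T,I_v)$. Thus $\sum_{|v|\ge N}F(I_v)\varphi(X_v)$ has conditional mean $D_N$ given $\mathcal T$. By (3.8), replacing $X_v$ by $Y_v$ changes this sum by at most $C\sum_{|v|\ge N}\ell_v^{1+\theta}$.

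To bound the last error, let $\psi(x)=x^{1+\theta}+(1-x)^{1+\theta}$. Since $\psi<1$ on $(0,1)$ and $\lambda_n\to\delta_\tau$ weakly,
$$\rho:=\max\Big\{\max_J\psi,\ \sup_n\int\psi\,d\lambda_n\Big\}<1.$$
Splitting $I_v$ multiplies $\ell_v^{1+\theta}$ by $\psi(X_v)$. On $E$ we have $X_v\in J$ for $v\in T$, while for $v\notin T$ the variable $X_v$ is independent of $(\mathcal T,I_v)$. By induction, $\mathbb E[\sum_{|v|=n}\ell_v^{1+\theta}\mid\mathcal T]\le\rho^n$ on $E$. So the error has conditional mean $O(\rho^N)=o(\varepsilon)$.

Combining the three parts with (3.6), we have on $E$
$$\mathbb E[KL(F,G)\mid\mathcal T]\le\big((1+\delta)^{1-r}+o(1)\big)\varepsilon.$$
By Markov's inequality, $\pi_\varepsilon\ge c_\delta\Pr(E)$ for some $c_\delta>0$ and all small $\varepsilon$. With (3.10) this gives
$$\limsup_{\varepsilon\to0}\frac{\log\log(1/\pi_\varepsilon)}{N_\varepsilon}\le(1+\delta)(h+2\delta).$$

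*Upper bound for $\pi_\varepsilon$.* Fix $0<\delta<h/3$ and now let $N=\lfloor(1-\delta)N_\varepsilon\rfloor$. Choose an integer $M\ge2$ and $\eta>0$ such that
$$(1-2\eta)(1-\delta)^{1-r}(1-M^{1-r})>1. \tag{3.11}$$

Call a cell of level $n$ *light* if $F(I_v)\le e^{-n(h-2\delta)}$. Let $L_n$ be the total $F$-mass of the light cells of level $n$, and let $S_n$ be the sum of $F(I_v)\varphi(X_v)$ over them. Given $\mathcal F_n$, the terms of $S_n$ are independent and their sum has mean $d_{n+1}L_n$. By (F4), the event $A_n=\{S_n<d_{n+1}(L_n-\eta)\}$ satisfies
$$\Pr(A_n)\le\exp\big(-2\eta^2d_{n+1}^2K^{-2}e^{n(h-2\delta)}\big). \tag{3.12}$$

Suppose that $KL(F,G)<\varepsilon$. At most $e^{n(h-2\delta)}$ cells of level $n$ are not light. Separating those with $p_v\le e^{-n(h-\delta)}$ from the others and using (3.9), we see that their total $G$-mass is at most $e^{-\delta n}+2e^{-2\delta^2n/K^2}$. By (F3), their $F$-mass exceeds this by at most $\sqrt{\varepsilon/2}$. So for small $\varepsilon$ we have $L_n\ge1-\eta$ for all $n\ge N$.

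If none of the events $A_n$, $N\le n<MN$, occurred, then (3.7) and (3.8), applied to the light cells, would give
$$KL(F,G)\ge\sum_{n=N}^{MN-1}\big(S_n-Ce^{-n\theta(h-2\delta)}\big)\ge(1-2\eta)(D_N-D_{MN})-o(\varepsilon).$$
By (3.6) and (3.11) the right side exceeds $\varepsilon$ for small $\varepsilon$, a contradiction. Hence, by (3.12) and (a),
$$\pi_\varepsilon\le\sum_{n=N}^{MN-1}\Pr(A_n)\le\exp\big(-e^{N(h-3\delta)}\big)$$
for small $\varepsilon$. Thus
$$\liminf_{\varepsilon\to0}\frac{\log\log(1/\pi_\varepsilon)}{N_\varepsilon}\ge(1-\delta)(h-3\delta).$$
Letting $\delta\to0$ in the two bounds finishes the proof. □

## 4. Generalizations

### 4.1. RPMs on the real line

Let $\Psi$ be a continuous, strictly increasing distribution function on $\mathbb R$. Following [4, Section 4.1], consider the RPM $G\circ\Psi$. The divergence is invariant under the bijection $\Psi:\mathbb R\to(0,1)$. So, for a distribution $F$ on $\mathbb R$,
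$$KL(F,G\circ\Psi)=KL(F\circ\Psi^{-1},G),\qquad\operatorname{Ent}(F\circ\Psi^{-1})=KL(F,\Psi).$$
For a standard array that satisfies (1.2) and whose laws have full support, the KL support of $G\circ\Psi$ is therefore exactly $\{F:KL(F,\Psi)<\infty\}$.

### 4.2. SQA with several given quantiles

Fix $t\in(0,1/2]$, and let the mass of $I_v$ be divided in nonrandom proportions $\tau(v)$ and $1-\tau(v)$, with $\tau(v)\in[t,1-t]$. Replace $X_v-\tau$ by $X_v-\tau(v)$ in Definition 2, and take $\kappa=1/(t(1-t))$.

Theorems 3.1(i) and 3.2 then hold with the same proofs. Those proofs use $\tau$ only through the bound $p_v\le(1-t)^{|v|}$, the distance of $\tau$ from $\{0,1\}$, and the identities (3.1) and (3.2) applied cell by cell.

Square-summability does not restrict any finite number of stages. For example, let $0<\alpha_1<\alpha_2<1$, and let $0<Q_1<Q_2<1$ have any joint law. Take $\tau(\emptyset)=\alpha_1$ and $X_\emptyset=Q_1$. At the word $v=1$ take
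$$\tau(v)=\frac{\alpha_2-\alpha_1}{1-\alpha_1},\qquad X_v=\frac{Q_2-Q_1}{1-Q_1}.$$
If the remaining cuts satisfy the modified Definition 2, then $G$ has quantiles $Q_1,Q_2$ at the levels $\alpha_1,\alpha_2$, and Theorem 3.2 gives its KL support.

## 5. Examples

**Example 1 (Beta cuts).** Take the standard array with $\lambda_n=\mathrm{Beta}(\tau a_n,(1-\tau)a_n)$, where $a_n=cn^r$ and $c,r>0$. Then $\tau_n=\tau$ and $\sigma_n^2=\tau(1-\tau)/(a_n+1)$. Condition (1.1) requires $r>2$, so it excludes the common choice $r=2$. The rescaled Beta laws simulated in [4, Section 5] also have $\sigma_n$ of order $1/n$.

By Theorem 3.3 and Corollary 3.2, $\mathcal K$ is empty for $r\le1$ and is the class of finite-entropy densities for $r>1$.

For $r>1$, Theorem 3.4 applies as well. On a compact subset of $(0,1)$ the density of $\lambda_n$ is at least $e^{-Ca_n}$, which gives (b). For (a), let $\psi_0$ be the digamma function and let $X\sim\lambda_n$. Then
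$$\mathbb E[X\log(X/\tau)]=\tau\{\psi_0(\tau a_n+1)-\psi_0(a_n+1)-\log\tau\}=\frac{1-\tau}{2a_n}+O(a_n^{-2}).$$
Adding the corresponding term for $1-X$ gives $d_n\sim1/(2a_n)$, so $b=1/(2c)$. In particular, for $r=2$ and any positive Hölder density,
$$\Pr(KL(F,G)<\varepsilon)=\exp\Big\{-\exp\Big(\frac{h(\tau)+o(1)}{2c\,\varepsilon}\Big)\Big\}.$$

**Example 2 (Unbounded log-density).** Let $1<r\le2$ in Example 1. On passing from a cell to its children, $\ell_v/p_v$ is multiplied by $X_v/\tau$ or by $(1-X_v)/(1-\tau)$. One of these factors is at least $1+|X_v-\tau|$, and the other is at most $1-|X_v-\tau|$.

Start from any cell and always follow the larger factor. The cuts met along the way are independent, with laws $\lambda_n$. Their mean absolute deviations are of order $n^{-r/2}$, so $\sum|X_v-\tau|=\infty$ a.s. along the path. The averages $p_v/\ell_v$ of $g$ therefore tend to zero. Following the smaller factor makes them tend to infinity.

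Thus, almost surely, $g$ has essential infimum $0$ and essential supremum $\infty$ on every interval. In this range the support theorem cannot be obtained from a uniform bound on $\log g$.

**Example 3 (A KL support of probability zero).** Let $\mu$ be the law of $\exp(-e^V)$, where $V$ is standard Cauchy. Take the standard array with
$$\lambda_n=(1-n^{-3})\delta_\tau+n^{-3}\mu.$$
These laws have full support and even satisfy (1.1). So $\mathcal K$ is the class of finite-entropy densities.

For a variable $X_v$ of stage $n$ we have $p_{v0}\ge t^n$ and $\ell_{v0}\le X_v$. Using $y\log y\ge-1/e$, we find
$$\operatorname{Ent}(G)\ge\operatorname{Ent}(G_n)\ge t^n\log(1/X_v)-2/e.$$
Each of the $2^{n-1}$ independent variables of this stage satisfies $\log(1/X_v)>nt^{-n}$ with probability at least a constant times $n^{-4}$. Hence $\Pr(\operatorname{Ent}(G)>n-1)\to1$, and $\operatorname{Ent}(G)=\infty$ a.s.

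So almost no realization belongs to $\mathcal K$. This is why Theorem 3.2(ii) is proved through Lemma 3.2 and not through the integrability of $g$.

### 5.1. Comparison with related results

For Polya trees with $\mathrm{Beta}(a_n,a_n)$ masses, Lavine [12] puts the finite-entropy densities in the KL support when $\sum a_n^{-1/2}<\infty$. Ghosal and van der Vaart [5, Section 7.1] obtain the same inclusion when $\sum a_n^{-1}<\infty$. Our proof of (3.4) keeps Lavine's plan of fitting finitely many levels and bounding the rest.

The bound on the rest has to be different for an SQA. In a Polya tree the cells containing a point $x$ are nonrandom, so the linear terms in the expansion of $\log g(x)$ have mean zero. In an SQA the cut $X_v$ determines both the factors in $g$ and the side on which $x$ falls. The proof in [4] takes the worse of the two sides, at a cost of order $\sigma_n$ per stage. Inequality (3.5) avoids this by integrating $1/g$ over both sides at once. Its Jensen step is the Donsker–Varadhan inequality ([3]).

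For quantile pyramids, the case $\tau=1/2$, Hjort and Walker [8, Propositions 2.2 and 2.3] prove absolute continuity of the quantile function when the variances and the absolute biases are summable. Lemma 3.1 is an integrated form of their second-moment computation, and integration is what permits square-summable biases. Singularity for constructions with a fixed splitting law goes back to Dubins and Freedman [2].

The KL result of [8], Proposition 3.1, assumes a bounded target density, a regularity condition on its quantile density, and a prior mass condition that is verified there for summable standard deviations. It is extended to regression in [13], with the same conditions on the target. Theorem 3.2 applies under the hypotheses of either Proposition 2.2 or Proposition 2.3 of [8]. It asks of the target only finite entropy and membership in the weak support, and it shows that both are necessary.

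## 6. Concluding remarks

For a square-summable SQA, the KL support depends on the law of the cuts only through the weak support. For standard arrays whose laws have full support, the single series (1.2) decides both whether $G$ has a density and whether any density lies in the KL support.

Two questions are not settled here. First, when (1.2) fails and no $\lambda_n$ is absolutely continuous, we do not describe which singular distributions belong to $\mathcal K$. Second, Theorem 3.4 covers only positive Hölder densities. For them the limit does not depend on the target, and it would be interesting to know how rough a density must be to change it.
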